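# Joint Basis Pursuit Is Nearly Optimal for Walsh Combs among Polynomial-Size Semidefinite Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

*Joint Basis Pursuit (JBP) needs order $k$ measurements to recover a Dirac comb with $k$ teeth, although there are few such signals. We ask whether another tractable regularizer can do better. The measurements are Gaussian, and the regularizer may depend on the class of signals but not on the measurement matrix. For the combs of the identity–Walsh pair in dimension $n=k^2$, where JBP uses $O(k\log\log n)$ measurements, we prove three unconditional results. Every semidefinite program of size $R$ needs $\Omega(k\,2^{-\sqrt{12\log_2R}})$ measurements. Every polynomial-size linear or second-order cone program needs $\Omega(k)$. For $C\log^2k\le m\le k$, the smallest linear program that works with $m$ measurements has size $k^{\log_2(k/m)+O(\log\log k)}$. For the cyclic Fourier transform, where exact combs are easy, we construct signals that are $n^{1/2+o(1)}$-sparse in time and within $n^{-100}$ of $O(\sqrt n)$-sparse in frequency, and for which polynomial-size semidefinite programs need $n^{1/2-o(1)}$ measurements.*

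**Keywords:** compressed sensing, joint sparsity, Dirac comb, semidefinite programming, extended formulations

## 1. Introduction

Suppose that a signal $x$ and its unitary transform $Ux$ are both sparse. Oymak and Hassibi [1] proposed to recover $x$ from $Ax$ by solving
$$\min_{\hat x}\ \|\hat x\|_1+\lambda\|U\hat x\|_1\quad\text{s.t.}\quad A\hat x=Ax.\tag{JBP}$$
For the cyclic Fourier transform and periodic supports of size $k\le n/\log n$, they showed that $O(k\log\log n)$ Gaussian measurements suffice. In their experiments even a single Dirac comb took $\Omega(k)$ measurements. They asked whether a greedy method could do better.

We study the corresponding question for convex methods, allowing any regularizer and auxiliary variables:
$$\min_{z}\ f(z)\quad\text{s.t.}\quad z\in Q,\quad A\Pi z=Ax.\tag{P}$$
Here $Q\subseteq\mathbb R^d$ is closed and convex, $f$ and $\Pi$ are linear, and the estimate is $\Pi z$. This form includes JBP, basis pursuit in any dictionary, nuclear norms of any rearrangement of the signal, and sum-of-squares relaxations of atomic norms. We address two questions.

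- Can a program of polynomial size substantially improve on JBP for all jointly sparse signals?
- How large must a program be to save a given factor in measurements?

**Background:** Lower bounds for objectives that combine the individual structure-inducing norms appear in [2, 3, 4]. They give $\Omega(k)$ for a comb, and [2] concludes that an entirely new relaxation is needed. Such bounds do not rule out a new relaxation. Indeed, the atomic norm [5] of the combs considered below needs only $O(\log^2k)$ measurements. Tradeoffs between computation and sample size for particular relaxations are studied in [5, 6]. Size lower bounds for arbitrary relaxations are known in combinatorial optimization; see [7] for semidefinite programs and [9] for linear programs on random instances.

Our semidefinite construction uses the pseudo-calibration of Barak et al. [8], which [9] applied to general linear programs. It also uses the overlap formula for low-degree likelihood ratios [10], a truncated form of Eldan's localization martingale [11], and a rescaling like that of [18]. Lemma 7.1 is a relative of the Bonami-type inequalities for global functions in [12].

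**Contributions:** For the Walsh transform, which is the Fourier transform on $\mathbb F_2^{2r}$, we show that polynomial-size semidefinite programs save at most a factor $k^{o(1)}$ over JBP. Polynomial-size linear and second-order cone programs save at most a factor $O(\log\log n)$. For linear programs we determine the tradeoff between size and measurements, up to polylogarithmic factors in the number of measurements. We also extend the semidefinite bound to approximately sparse signals for the cyclic transform of every large length.

In all these results, $A$ enters the program only through the constraint shown in (P). Greedy algorithms, and relaxations that multiply the measurement equations by further variables, are not covered.

## 2. Problem Setup

The signal $x\in\mathbb R^n$ is a random unit vector with finitely many values, and $x'$ is an independent copy. The matrix $A\in\mathbb R^{m\times n}$, $m\ge1$, has i.i.d. $N(0,1)$ entries and is independent of $x$. The data $Q,f,\Pi$ may depend on $m$ and on the law of $x$, but not on $A$ or on the value of $x$.

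We write $\|\cdot\|$ for the Euclidean and operator norms, $B_2$ for the unit ball, and $g$ for a standard Gaussian vector. The Gaussian width is $w(T)=\mathbb E\sup_{y\in T}\langle g,y\rangle$. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

**Definition 2.1.** The program (P) *works with $m$ measurements* if, with probability at least $1/10$ over $(x,A)$, its minimum is attained and every minimizer satisfies $\|\Pi z-x\|\le1/2$.

This is weaker than exact recovery. For exact recovery of real signals, $m$ complex Gaussian measurements, as used in [1], amount to $2m$ real ones.

**Definition 2.2.** The program (P) is

- a *semidefinite program of size $R$* if $d\le R$ and $Q=\{z:\mathcal B(z)\succeq0\}$, where $\mathcal B$ is an affine map into symmetric matrices of order at most $R$;
- a *linear program of size $R$* if, in addition, $\mathcal B$ is diagonal;
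- *$(d,N,q)$-local* if $Q=\{z:\Lambda_iz\in C_i,\ 1\le i\le N\}$, with linear maps $\Lambda_i:\mathbb R^d\to\mathbb R^q$ and arbitrary closed convex sets $C_i$.

**Remark:** The proofs of Lemmas 3.5 and 5.2 are deferred to the appendix.

### 2.1 A Failure Condition

Put $Q_\gamma=\{z\in Q:f(z)\le\gamma\}$. A *lift* consists of a level $\gamma$, a set $G$ of values of $x$ with $\mathbb P(G)\ge1/50$, and points $z(x)\in Q_\gamma$ with $\|\Pi z(x)-x\|\le1/2$ for $x\in G$.

Given a lift, let $\mathbb E_G$ denote expectation over $x$ conditioned on $G$. Let $Y$ be the convex hull of the points $z(x)$, and let $z_0$ be its centroid in its affine hull. Define
$$\bar z=\tfrac12\big(\mathbb E_Gz(x)+z_0\big),\qquad u(x)=\Pi(z(x)-\bar z),\qquad T=\Pi(Q_\gamma-\bar z)\cap\tfrac14B_2 .$$
The set $T$ is convex and contains $0$. Also $\|\Pi\bar z\|\le3/2$ and $\|u(x)\|\le3$.

The centroid satisfies $z_0-(Y-z_0)/d\subseteq Y$ (Minkowski–Radon). Hence every affine function $\ell$ that is nonnegative on $Y$ obeys
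$$\ell\le(d+1)\,\ell(z_0)\quad\text{on }Y.\tag{1}$$
If $\beta:=\|\mathbb E\,xx^{\mathsf T}\|\le1/1800$, then
$$\mathbb E_G\langle x,u(x)\rangle\ge\tfrac12-\tfrac32\sqrt{50\beta}\ge\tfrac14.\tag{2}$$

**Lemma 2.3.** Assume that $\beta\le1/1800$ and that $w(T)\ge\omega>0$ for every lift. If (P) works with $m$ measurements, then $m\ge c\,\omega^2$.

*Proof.* Suppose that $1\le m<c\,\omega^2$ with $c$ small, and fix a lift. Gordon's min–max inequality [14] gives
$$\mathbb E\min_{\|a\|=1}\sup_{y\in T}\langle a,Ay\rangle\ge w(T)-C\sqrt m\,\sup_{y\in T}\|y\|.$$
The quantity under the expectation is a $\frac14$-Lipschitz function of $A$. By Gaussian concentration, with probability at least $49/50$, the set $AT$ contains the open ball of radius $\omega/2$ and $\|A(x-\Pi\bar z)\|<\omega/2$. In that case some $z\in Q_\gamma$ satisfies $A\Pi z=Ax$ and $\|\Pi z-\Pi\bar z\|\le1/4$.

Moreover, $\langle x,\Pi\bar z\rangle<1/4$ except with probability $36\beta\le1/50$. Then $\langle x,\Pi z\rangle<1/2$. So the event
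$$E_\gamma=\{\exists z\in Q_\gamma:\ A\Pi z=Ax,\ \|\Pi z-x\|>1/2\}$$
has probability at least $24/25$. These events increase with $\gamma$, so their intersection over all levels that admit a lift also has probability at least $24/25$.

Let $G_\gamma$ be the set of signals $x$ for which some $z\in Q_\gamma$ has $\|\Pi z-x\|\le1/2$. These sets also increase with $\gamma$. Their union over the levels that admit no lift has probability at most $1/50$.

If (P) succeeds with optimal value $\gamma$, then $x\in G_\gamma$ and $E_\gamma$ fails. The success probability is therefore at most $1/50+1/25<1/10$. ∎

## 3. Main Results

Let $k=2^r$ and $n=k^2$, and index coordinates by $\mathbb V=\mathbb F_2^{2r}$. The Walsh matrix is $U_{v,v'}=(-1)^{v\cdot v'}/k$. A *Walsh comb* is a vector
$$x(v)=k^{-1/2}(-1)^{b\cdot v}\,\mathbf 1[v\in a+H],$$
where $H\subset\mathbb V$ is a subspace of dimension $r$ and $a,b\in\mathbb V$. Up to sign, $Ux$ is a comb supported on $b+H^\perp$. Thus $x$ is exactly $k$-sparse in both bases.

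In the next three theorems, $H,a,b$ are independent and uniform. Averaging over $a,b$ gives $\mathbb E\,xx^{\mathsf T}=I/n$.

**Theorem 3.1.** If a semidefinite program of size $R$ works for Walsh combs with $m$ measurements, then
$$m\ge c\,k\,2^{-\sqrt{12\log_2R}}.$$

Thus polynomial size forces $m\ge k^{1-o(1)}$. For fixed $\varepsilon>0$, reaching $m\le k^{1-\varepsilon}$ requires size $n^{\Omega(\varepsilon^2\log n)}$.

**Theorem 3.2.** For all $s>0$ and $0<\varepsilon<1$ there is $c(s,\varepsilon)>0$ with the following property. Suppose that a $(d,N,q)$-local program with
$$d\le k^s,\qquad q+\log N\le k^{1-\varepsilon}$$
works for Walsh combs with $m$ measurements. Then $m\ge c(s,\varepsilon)\,k$.

A second-order cone can be written as a chain of three-dimensional cones, so Theorem 3.2 covers all polynomial-size linear and second-order cone programs. It also allows far more than polynomially many constraints, and the sets $C_i$ need not be tractable.

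**Theorem 3.3.** For $C\log^2k\le m\le k$, the smallest size of a linear program that works for Walsh combs with $m$ measurements is
$$k^{\log_2(k/m)+O(\log\log k)}.$$

Roughly, each halving of the number of measurements multiplies the size by $k$.

### 3.1 Signals Sparse in Time and Frequency

Let $\mathbf D$ be the unitary cyclic DFT matrix. The exactly periodic signals of [1] admit a better program. If $n=n_1n_2$, the shifted and modulated combs of period $n_1$ form an orthonormal basis, the discrete Zak basis. A signal whose supports are $n_1$- and $n_2$-periodic, of sizes $k_1,k_2$, has at most $k_1k_2/n$ nonzero coefficients in this basis. Basis pursuit there needs only $O((k_1k_2/n)\log n)$ measurements.

This improvement does not extend to all signals that are jointly sparse up to a tiny error.

**Theorem 3.4.** For all $s,\varepsilon>0$ there is $K$ such that, for every sufficiently large $n$, some random unit vector $x\in\mathbb R^n$ with at most $n^K$ values has the following properties.

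- $x$ always has at most $\sqrt n\log^Kn$ nonzero entries.
- $\mathbf Dx$ is always within Euclidean distance $n^{-100}$ of a vector with at most $24\sqrt n$ nonzero entries.
- Every semidefinite program of size $n^s$ that works for $x$ uses at least $n^{1/2-\varepsilon}$ measurements.

Letting $s\to\infty$ and $\varepsilon\to0$ slowly gives the statement in the abstract. Basis pursuit recovers these signals from $n^{1/2+o(1)}$ measurements, so the exponent $1/2$ is sharp.

### 3.2 Converse Results

The following upper bounds complement Theorems 3.1–3.3. Part (a) transfers the thresholding argument of [1] to the Walsh matrix.

**Lemma 3.5.** For large $k$, each Walsh comb is recovered exactly, with probability at least $9/10$,

(a) by JBP with $\lambda=1$, if $m\ge Ck\log\log n$;

(b) for each integer $0\le s\le r$, by a linear program of size $O(k^{s+2})$ that does not depend on the comb, if $m\ge Ck2^{-s}\log^2k$.

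## 4. Proof of Theorem 3.1

We prove a bound in terms of the overlap of two independent signals. It will also be used for Theorem 3.4.

**Proposition 4.1.** Let $x$ be any random unit vector with finitely many values. Let $p\ge1$ be an integer, and put $\Delta=(\mathbb E|\langle x,x'\rangle|^{3p})^{1/(3p)}$. If a semidefinite program of size $R$ works with $m$ measurements, then
$$m\ge c\,R^{-4/p}/\Delta .$$

We may assume that $\Delta\le1/1800$. Then $\beta\le\|\mathbb E\,xx^{\mathsf T}\|_F\le\Delta$, so (2) and Lemma 2.3 apply.

Fix a lift and a small absolute constant $\delta_0\le1/2$. Put
$$\delta=\delta_0R^{-4/p},\qquad t=\frac{\delta}{50\Delta}.$$
We may assume that $t\ge1$. When $x$ and $x'$ are both conditioned on $G$,
$$\mathbb E_G\,|t\langle x,x'\rangle|^j\le\delta^j\qquad(0\le j\le3p).\tag{3}$$
It suffices to show that $w(T)\ge\sqrt t/32$.

### 4.1 Construction of Feasible Points

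Append the $1\times1$ block $\gamma-f(z)$ to $\mathcal B$, so that $\mathcal B\succeq0$ describes $Q_\gamma$. By (1),
$$0\preceq\mathcal B(z(x))\preceq(d+1)\mathcal B(z_0).$$
On the affine hull of $Y$, every matrix $\mathcal B(z)$ therefore vanishes on $\ker\mathcal B(z_0)$. We will only use points of this affine hull. After restricting to the range of $\mathcal B(z_0)$ and applying a congruence, we may assume that $\mathcal B(z_0)=I$. Then $B(x):=\mathcal B(z(x))$ is positive semidefinite, with trace at most $4R^2$.

Let $(W_\tau)_{0\le\tau\le t}$ be a standard Brownian motion in $\mathbb R^n$. With $\mathrm{He}_j$ the monic Hermite polynomials, put
$$\ell_j(\tau,x)=\frac{\tau^{j/2}}{j!}\mathrm{He}_j\Big(\frac{\langle x,W_\tau\rangle}{\sqrt\tau}\Big),\qquad L_\tau=\sum_{j=0}^p\ell_j,\qquad L_\tau^\flat=L_\tau-\ell_p .$$
The standard Hermite identities give $L_0=1$, $\nabla_WL_\tau=L^\flat_\tau x$, $dL_\tau=L^\flat_\tau\langle x,dW_\tau\rangle$, and
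$$\mathbb E\,\ell_i(\tau,x)\ell_j(\tau,x')=\mathbf 1[i=j]\,\frac{(\tau\langle x,x'\rangle)^j}{j!}.\tag{4}$$
In (4) and in Section 4.2, $\mathbb E$ is expectation over $W$.

Our candidate point is
$$z_*=\bar z+\tfrac14\,\mathbb E_G\big[(L_t-1)(z(x)-\bar z)\big].$$
With $\alpha=1-\frac14\mathbb E_G(L_t-1)$, we have
$$\mathcal B(z_*)=\tfrac14\mathbb E_G[L_tB]-\tfrac14\mathbb E_GB+\tfrac\alpha2(\mathbb E_GB+I).$$
Consequently,
$$\alpha\ge\tfrac12\quad\text{and}\quad\mathbb E_G[L_tB]\succeq-I\quad\Longrightarrow\quad z_*\in Q_\gamma.\tag{5}$$

### 4.2 Probabilistic Analysis

The weight $L_t$ takes large values of both signs, so the second condition in (5) is the main difficulty. We embed $\mathbb E_G[L_\tau B]$ in a larger moment matrix. Up to small errors, the increments of that matrix are made of its own rows. This limits how fast its negative part can grow.

**Lemma 4.2.** $\mathbb P\big(\mathbb E_G[L_tB]\not\succeq-I\big)\le CR^4\delta^p\le C\delta_0$.

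*Proof.* Let $\phi(x)=\bigoplus_{j=0}^{p-1}(\sqrt t\,x)^{\otimes j}$ and $\chi(x)=(\sqrt t\,x)^{\otimes p}$. Define the symmetric matrices
$$M_\tau=\mathbb E_G[L_\tau\,\phi\phi^{\mathsf T}\otimes B],\qquad K_i=\mathbb E_G[L^\flat_\tau\,x_i\,\phi\phi^{\mathsf T}\otimes B].$$
Then $M_0\succeq0$ and $dM_\tau=\sum_iK_i\,dW_{\tau,i}$. Define also the error matrices
$$F_1=\mathbb E_G[\ell_p\,\phi\phi^{\mathsf T}\otimes B],\qquad F_2=\mathbb E_G[L^\flat_\tau\,\chi\phi^{\mathsf T}\otimes B].$$

Write $a=|t\langle x,x'\rangle|$. By (3), (4) and $0\le\operatorname{tr}B(x)B(x')\le16R^4$, for $\tau\le t$ we have
$$\mathbb E\|F_1\|_F^2,\ \mathbb E\|F_2\|_F^2\ \le\ 16R^4\,\mathbb E_G\Big[a^p\Big(\sum_{j<p}a^j\Big)^2\Big]\le64R^4\delta^p=:\zeta.\tag{6}$$

Stack the matrices $\sqrt t\,K_1,\dots,\sqrt t\,K_n$ vertically. Since
$$\sqrt t\,x\otimes\phi(x)=\bigoplus_{j=1}^{p}(\sqrt t\,x)^{\otimes j},$$
the stack consists of the rows of $M_\tau-F_1$ of tensor degrees $1,\dots,p-1$ and the rows of $F_2$. Each of these rows occurs once. Hence, for every orthogonal projection $P$,
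$$t\sum_i\|K_iP\|_F^2\le2\|M_\tau P\|_F^2+2\|F_1\|_F^2+\|F_2\|_F^2.\tag{7}$$

Let $P_\tau$ project onto the eigenspaces of $M_\tau$ with negative eigenvalues, and put $\Phi(\tau)=\mathbb E\|M_\tau P_\tau\|_F^2$. Take a smooth function $\psi$ that vanishes on $[0,\infty)$ and satisfies $0\le\psi''\le2$. In an eigenbasis of $M_\tau$, the second derivative of $\operatorname{tr}\psi(\cdot)$ in a symmetric direction $K$ is
$$\sum_{j,l}\frac{\psi'(\lambda_j)-\psi'(\lambda_l)}{\lambda_j-\lambda_l}\,K_{jl}^2 .$$
When $\lambda_j=\lambda_l$, the quotient is read as $\psi''(\lambda_j)$. Each quotient lies in $[0,2]$, and it vanishes if both eigenvalues are nonnegative. So the sum is at most $4\|KP_\tau\|_F^2$.

Apply Itô's formula. The martingale term has mean zero, since its integrand grows at most polynomially in $W_\tau$. By (6) and (7),
$$\mathbb E\operatorname{tr}\psi(M_\tau)\le2\int_0^\tau\mathbb E\sum_i\|K_iP_\sigma\|_F^2\,d\sigma\le\frac4t\int_0^\tau\big(\Phi(\sigma)+\tfrac32\zeta\big)\,d\sigma .$$
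Let $\psi(\lambda)$ increase to $\min(\lambda,0)^2$. The left side tends to $\Phi(\tau)$, and Grönwall's inequality gives $\Phi(t)\le\frac32(e^4-1)\zeta$.

Finally, $\mathbb E_G[L_tB]$ is a principal submatrix of $M_t$. If it has an eigenvalue below $-1$, then $\|M_tP_t\|_F>1$. Markov's inequality finishes the proof. ∎

*Proof of Proposition 4.1.* Put $g=W_t/\sqrt t$ and
$$y(g)=\Pi(z_*-\bar z)=\tfrac14\mathbb E_G[(L_t-1)u].$$
For any vector-valued function $h$ on $G$ with $\|h\|\le3$, (3) and (4) give
$$\mathbb E\|\mathbb E_G[(L_t-1)h]\|^2\le18\delta,\qquad\mathbb E\|\mathbb E_G[L_t^\flat h]\|^2\le18.\tag{8}$$
Apply the first bound with $h=1$ and with $h=u$. Together with (5) and Lemma 4.2, it shows that $y(g)\in T$ except with probability $C\delta_0$.

The Jacobian of $y$ is $\nabla y=\frac{\sqrt t}4\mathbb E_G[L_t^\flat ux^{\mathsf T}]$. Gaussian integration by parts and (2) give
$$\mathbb E\langle g,y\rangle=\mathbb E\operatorname{div}y=\tfrac{\sqrt t}4\,\mathbb E_G\langle x,u\rangle\ge\sqrt t/16 .$$
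A second integration by parts gives the standard inequality
$$\mathbb E(\langle g,y\rangle-\operatorname{div}y)^2\le\mathbb E\|y\|^2+\mathbb E\|\nabla y\|_F^2 .$$
Using (8) with $h=ux^{\mathsf T}$ and $h=\langle x,u\rangle$, we obtain $\mathbb E\langle g,y\rangle^2\le Ct$. Since $0\in T$,
$$w(T)\ge\mathbb E\big[\langle g,y\rangle\mathbf 1[y\in T]\big]\ge\sqrt t/16-C\sqrt{\delta_0t}\ge\sqrt t/32$$
when $\delta_0$ is small enough. Lemma 2.3 gives $m\ge ct$. ∎

### 4.3 Overlap of Two Combs

Any $j\le r$ fixed independent vectors lie in the random subspace $H$ with probability
$$\prod_{i<j}\frac{k-2^i}{n-2^i}\le k^{-j}.\tag{9}$$
For $j>r$ the probability is zero. A space of dimension $r$ has at most $4\cdot2^{j(r-j)}$ subspaces of dimension $j$. Hence $\mathbb P(\dim H\cap H'\ge j)\le4\cdot2^{-j^2}$.

Since $|\langle x,x'\rangle|\le|H\cap H'|/k$,
$$\Delta\le\frac1k\Big(4\sum_{j\ge0}2^{3pj-j^2}\Big)^{1/(3p)}\le\frac{C\,2^{3p/4}}k .$$
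Proposition 4.1 gives $m\ge ck\,2^{-3p/4-4(\log_2R)/p}$. Taking $p=1+\lfloor\sqrt{(16/3)\log_2R}\rfloor$ proves Theorem 3.1. ∎

## 5. Proofs of Theorems 3.2 and 3.3

For local programs we use a weight that is linear in $x$ and analyze it more precisely. Throughout this section we may assume that $k$ is large. Define
$$\mathcal M=\{\mathbb E[\varphi(x)x]:\ \mathbb E|\varphi|\le3,\ \|\varphi\|_\infty\le100(d+1)\}.$$

Let $\xi$ be a standard Gaussian vector conditioned on a symmetric closed convex set of positive measure. The Gaussian correlation inequality [15] states that $\mathbb P(g\in S\cap S')\ge\mathbb P(g\in S)\mathbb P(g\in S')$ for symmetric convex sets $S,S'$. So every seminorm of $\xi$ is stochastically dominated by the same seminorm of $g$. We call this *domination*.

**Lemma 5.1.** Assume that $\mathbb E\,xx^{\mathsf T}=I/n$ and $\mathbb E\,\xi\xi^{\mathsf T}=\sigma^2I$, with $\sigma^2\ge1/4$. Suppose that $0<\kappa\le n$ and
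$$\mathbb P(|\langle\xi,\mu\rangle|>\kappa^{-1/2})\le\frac{10^{-5}}{5^q(N+1)}\qquad\text{for all }\mu\in\mathcal M.\tag{10}$$
Then every $(d,N,q)$-local program that works uses $m\ge c\kappa$ measurements.

*Proof.* Fix a lift, and regard $f\le\gamma$ as constraint number $N+1$. For $\theta=c_1\sqrt\kappa$, with a small constant $c_1\le1/2$, put
$$z_\xi=\bar z+\theta\,\mathbb E_G[\langle\xi,x\rangle(z(x)-\bar z)].$$

*Feasibility.* The space
$$V_i=\{\mathbb E_G[\langle a,\Lambda_i(z(x)-\bar z)\rangle x]:a\in\mathbb R^q\}$$
has dimension at most $q$. The symmetric convex set $\mathcal M\cap V_i$ therefore has a $\frac12$-net, in its own norm, with at most $5^q$ points. By (10), except with probability $10^{-5}$,
$$|\langle\xi,\mu\rangle|\le2\kappa^{-1/2}\qquad\text{for all }i\text{ and all }\mu\in\mathcal M\cap V_i.$$
Assume this event. Let $\ell$ be an affine function of $\Lambda_iz$ that is nonnegative on $Y$.

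If $\ell(\bar z)=0$, then $\ell$ vanishes on $Y$, and hence at $z_\xi$. Otherwise normalize so that $\ell(\bar z)=1$. Then $\mathbb E_G\ell(z(x))\le2$, and $\ell(z(x))\le2(d+1)$ by (1). So $\mu=\mathbb E_G[(\ell(z(x))-1)x]$ belongs to $\mathcal M\cap V_i$, and
$$\ell(z_\xi)=1+\theta\langle\xi,\mu\rangle\ge0.$$
By separation, $\Lambda_iz_\xi\in\Lambda_iY\subseteq C_i$. Thus $z_\xi\in Q_\gamma$, and likewise $z_{-\xi}\in Q_\gamma$.

*Width.* We have $y:=\Pi(z_\xi-\bar z)=\theta S\xi$, where $S=\mathbb E_G[ux^{\mathsf T}]$. By Cauchy–Schwarz,
$$\|S\|_F^2\le\mathbb E_G\|u\|^2\cdot\|\mathbb E_Gxx^{\mathsf T}\|\le450/n.$$
Domination gives $\sigma\le1$. So, for small $c_1$, we have $y\in T':=T\cap(-T)$ except with probability $2\cdot10^{-5}$.

By (2), $\mathbb E\langle\xi,y\rangle=\theta\sigma^2\operatorname{tr}S\ge\theta/16$. By domination,
$$\|\langle\xi,y\rangle\|_{L^2}\le\theta\,\mathbb E_G\big[\|\langle\xi,x\rangle\|_{L^4}\|\langle\xi,u\rangle\|_{L^4}\big]\le3\sqrt3\,\theta,$$
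where the norms are taken over $\xi$. Applying domination to the support function of $T'$ gives
$$w(T)\ge\mathbb E\sup_{y'\in T'}\langle\xi,y'\rangle\ge\theta/16-3\sqrt3\,\theta\sqrt{2\cdot10^{-5}}\ge\theta/32 .$$
Lemma 2.3 finishes the proof. ∎

### 5.1 Proof of Theorem 3.2

Taking $\xi=g$ in Lemma 5.1 would lose a factor $q+\log N$. To avoid this loss, we show that every vector in $\mathcal M$ is close to a small combination of spikes and Walsh characters. We then choose $\xi$ to be bounded in both bases.

**Lemma 5.2.** For fixed $s,\varepsilon$ there is $C_1$ such that, for large $k$, every $h$ with
$$\|h\|_\infty\le1,\qquad\|Uh\|_\infty\le1,\qquad\|h\|^2\le k^{1-\varepsilon}\tag{11}$$
satisfies $\mathbb P(|\langle h,x\rangle|>C_1/\sqrt k)\le k^{-s-1}$, where $x$ is a random Walsh comb.

For $h$ as in (11) and $\mu\in\mathcal M$, the lemma gives
$$|\langle h,\mu\rangle|\le\frac{3C_1}{\sqrt k}+100(d+1)\sqrt k\,k^{-s-1}\le\frac{C_2}{\sqrt k},$$
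where $C_2=C_2(s,\varepsilon)$. By duality, $\mu=\mu_1+\mu_2+\mu_3$ with
$$\|\mu_1\|_1+\|U\mu_2\|_1+k^{(1-\varepsilon)/2}\|\mu_3\|\le C_2/\sqrt k.\tag{12}$$

Let $\xi$ be $g$ conditioned on $\|g\|_\infty\le3$ and $\|Ug\|_\infty\le3$. Its law is invariant under translations and modulations of $\mathbb V$, so its covariance is $\sigma^2I$. By [15], the conditioning event has probability at least $0.997^{2n}$. Since $\mathbb P(\|g\|^2\le n/2)\le e^{-n/16}$, we get $\sigma^2\ge1/4$ for large $n$.

By (12), $|\langle\xi,\mu_1+\mu_2\rangle|\le3C_2/\sqrt k$ always. Applying domination to $\langle\xi,\mu_3\rangle$ gives
$$\mathbb P\big(|\langle\xi,\mu\rangle|>6C_2/\sqrt k\big)\le2\exp(-\tfrac92k^{1-\varepsilon}).$$
Since $q+\log N\le k^{1-\varepsilon}$, condition (10) holds with $\kappa=k/(36C_2^2)$. ∎

### 5.2 Proof of Theorem 3.3

The upper bound is Lemma 3.5(b) with $s=\lceil\log_2(Ck\log^2k/m)\rceil$.

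For the lower bound, suppose that a linear program of size $R$ works, and put $l=\lceil\log_kR\rceil$. If $l\ge r$, there is nothing to prove. Otherwise identify $\mathbb V$ with $\mathbb F_k^2$, and consider the graphs of the maps
$$a\mapsto\sum_{j=0}^lc_ja^{2^j},\qquad c_j\in\mathbb F_k .$$
These maps form a Gabidulin code [13]. Their graphs are $k^{l+1}$ subspaces of dimension $r$, and any two meet in at most $2^l$ points.

A uniform subspace is the image of a uniform member of this family under a uniform element of $GL(\mathbb V)$. So the program also works when $H$ is uniform on some fixed image of the family. For that law we still have $\mathbb E\,xx^{\mathsf T}=I/n$. Separating the cases $H\ne H'$ and $H=H'$, every $\mu\in\mathcal M$ satisfies
$$\|\mu\|^2=\mathbb E\,\varphi(x)\varphi(x')\langle x,x'\rangle\le\frac{9\cdot2^l}k+\frac{300(R+1)}{k^{l+1}}\le\frac{C2^l}k .$$
Lemma 5.1, with $\xi=g$ and $q=1$, gives $m\ge ck2^{-l}/\log(2R)$. Since $R\le k^r$, it follows that $\log_kR\ge\log_2(k/m)-O(\log\log k)$. ∎

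## 6. Extension to the Cyclic Fourier Transform

We prove Theorem 3.4 by replacing subspaces with smoothed generalized arithmetic progressions. Fix an even integer $p>(4s+1)/\varepsilon$, and put
$$h=3p,\qquad L=\lceil n^{1/h}\rceil,\qquad J=\lceil101\log_2n\rceil,\qquad M=JL .$$
In this section constants may depend on $p$.

**The signals.** Choose $a\in\mathbb Z_n^{h/2}$ uniformly. Let $\nu_a$ be the law of $a\cdot v\bmod n$ for $v$ uniform on $\{0,\dots,L-1\}^{h/2}$. Two distinct values of $v$ collide with probability at most $L/n$. Hence
$$\mathbb E\|\nu_a\|^2\le L^{-h/2}+L/n\le3/\sqrt n.$$
Condition on the event $\|\nu_a\|^2\le6/\sqrt n$, which has probability at least $1/2$. Set
$$x=\nu_a^{*J}/\|\nu_a^{*J}\|,$$
where $*J$ denotes the $J$-fold cyclic convolution. This vector takes at most $n^{h/2}$ values. It has at most $M^{h/2}\le(2J)^{h/2}\sqrt n$ nonzero entries.

Put $\hat\nu=\sqrt n\,\mathbf D\nu_a$. By Parseval's identity, at most $24\sqrt n$ frequencies have $|\hat\nu|\ge1/2$. We have $\mathbf Dx=\hat\nu^J/\|\hat\nu^J\|$ and $\hat\nu(0)=1$. So the remaining part of $\mathbf Dx$ has norm at most $\sqrt n\,2^{-J}\le n^{-100}$.

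**The overlap.** Let $\Gamma=\{v\in\mathbb Z^h:(a,-a')\cdot v\equiv0\bmod n\}$, and let $Z$ be the number of points of $\Gamma$ in $[-M,M]^h$. Before reduction modulo $n$, a sum of $J$ independent points of $\{0,\dots,L-1\}^{h/2}$ has point masses at most $L^{-h/2}$. Also $\|\nu_a^{*J}\|^2\ge M^{-h/2}$. Therefore
$$0\le\langle x,x'\rangle\le M^{h/2}L^{-h}Z\le J^{h/2}n^{-1/2}Z.\tag{13}$$
We bound $\mathbb EZ^h$ for unconditioned $a,a'$. The conditioning multiplies this moment by at most $4$.

Let $\lambda_1,\dots,\lambda_h$ be the successive minima of $\Gamma$ in the sup norm. Henk's inequality [16] gives $Z\le2^{h-1}\prod_j\lfloor2M/\lambda_j+1\rfloor$. If independent vectors $v_1,\dots,v_i$ attain those minima that are at most $M$, then
$$Z\le6^h\prod_{j\le i}\frac M{\|v_j\|_\infty}.$$

Now fix any independent $v_1,\dots,v_i\in\mathbb Z^h\cap[-M,M]^h$. By the Smith normal form, they all lie in $\Gamma$ with probability $\prod_j(\gcd(d_j,n)/n)$, where $d_1,\dots,d_i$ are the invariant factors of their matrix. The product of the $d_j$ divides every $i\times i$ minor. So this probability is at most $CM^hn^{-i}$.

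Summing over all such tuples and using $M^h\le(2J)^hn$, we get
$$\mathbb EZ^h\le CM^h\sum_{i=0}^h\Bigg(\frac1n\sum_{0<\|v\|_\infty\le M}\frac{M^h}{\|v\|_\infty^h}\Bigg)^i\le CM^h\sum_{i=0}^h\Big(\frac{CM^h\log M}n\Big)^i\le n\log^Cn .$$
By (13), $\Delta\le n^{-1/2+1/(3p)}\log^Cn$. For large $n$, Proposition 4.1 gives
$$m\ge n^{1/2-(4s+1)/p}\ge n^{1/2-\varepsilon}.\qquad∎$$

We leave open whether polynomial-size semidefinite programs need $\Omega(k)$ measurements for Walsh combs, as local programs do.

## 7. Appendix

### 7.1 Proof of Lemma 5.2

We start with a moment bound for sums over a uniform subspace $H$ of dimension $r$.

**Lemma 7.1.** If $\|h\|_\infty\le1$, $\|Uh\|_\infty\le1$ and $\|h\|^2\le k$, then $\mathbb E\big(\sum_{v\in H}h(v)\big)^p\le C_p$ for every even $p$. The constant depends only on $p$.

*Proof.* For a binary linear code $E\subseteq\mathbb F_2^p$, let $E(\mathbb V)$ be the set of tuples $(v_1,\dots,v_p)\in\mathbb V^p$ whose $2r\times p$ matrix has all its rows in $E$. This set has $k^{2\dim E}$ elements. We claim that
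$$\Big|\sum_{v\in E(\mathbb V)}\prod_ih(v_i)\Big|\le k^{\dim E}.\tag{14}$$

An *information set* is a set of coordinates onto which the code projects bijectively. If $E$ has two disjoint information sets, bound all other factors by $1$ and apply Cauchy–Schwarz. This gives
$$\sum_{v\in E(\mathbb V)}\prod_i|h(v_i)|\le\|h\|^{2\dim E}\le k^{\dim E}.\tag{15}$$
The same holds with $Uh$ in place of $h$.

For a general code, let $\operatorname{rk}(X)$ be the dimension of its projection onto the coordinates $X$. Edmonds' matroid theorems [17] say the following about a code with coordinate set $\Omega$.

- It has two disjoint information sets if $|\Omega\setminus X|\ge2(\operatorname{rk}\Omega-\operatorname{rk}X)$ for all $X\subseteq\Omega$.
- Two information sets cover $\Omega$ if $|X|\le2\operatorname{rk}X$ for all $X\subseteq\Omega$.

Choose $S\subseteq\{1,\dots,p\}$ maximizing $|S|-2\operatorname{rk}S$. Let $E_1$ be the projection of $E$ onto $S$. Let $E_0$ consist of the words vanishing on $S$, viewed as a code on $S^c$. Its rank function is $X\mapsto\operatorname{rk}(X\cup S)-\operatorname{rk}S$.

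By maximality of $S$, the code $E_1$ meets the first condition and $E_0$ meets the second. Complements of information sets of $E_0$ are information sets of $E_0^\perp$. So $E_0^\perp$ has two disjoint information sets. For every shift $a$, Poisson summation and (15) give
$$k^{-\dim E_0}\Big|\sum_{v\in a+E_0(\mathbb V)}\prod_{i\notin S}h(v_i)\Big|\le k^{-\dim E_0^\perp}\sum_{v\in E_0^\perp(\mathbb V)}\prod_{i\notin S}|Uh(v_i)|\le1 .$$
In (14), sum first over the coordinates outside $S$, and then apply (15) to $E_1$. Since $\dim E=\dim E_0+\dim E_1$, the claim follows.

Let $\Sigma_E$ be the sum of $\prod_ih(v_i)$ over the tuples whose row space is exactly $E$. The sum in (14) equals $\sum_{E'\subseteq E}\Sigma_{E'}$. Induction on dimension gives $|\Sigma_E|\le C_pk^{\dim E}$.

By (9), all tuples with row space $E$ lie in $H^p$ with the same probability, which is at most $k^{-\dim E}$. Summing over the codes $E$, whose number depends only on $p$, proves the lemma. ∎

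*Proof of Lemma 5.2.* Conditions (11) are invariant under translation and modulation. After conditioning on $a,b$, it therefore suffices to show that $|\sum_{v\in H}h(v)|\le C_1$ except with probability $k^{-s-1}$.

Put $\delta=k^{-\varepsilon/4}$. Let $h_1$ and $h_2$ retain the entries of $h$ and $Uh$, respectively, whose absolute values exceed $\delta$. Each has at most $k^{1-\varepsilon/2}$ nonzero entries, all bounded by $1$. Hence $\|Uh_1\|_\infty,\|Uh_2\|_\infty\le\delta$.

For $h_3=h-h_1-Uh_2$, the vector $h_3/(2\delta)$ satisfies the hypotheses of Lemma 7.1. Since $U\mathbf 1_H=\mathbf 1_{H^\perp}$,
$$\sum_Hh=\sum_Hh_1+\sum_{H^\perp}h_2+\sum_Hh_3 .$$
If $|\sum_Hh_1|\ge2^j$, then $H$ contains $j$ independent points of the support of $h_1$. By (9), this has probability at most $k^{-\varepsilon j/2}$. The same bound holds for the second sum, because $H^\perp$ is also uniform. The third sum exceeds $1$ in absolute value with probability at most $C_p(2\delta)^p$.

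Choose $j$ and $p$ large in terms of $s,\varepsilon$, and take $C_1=2^{j+1}+1$. ∎

### 7.2 Proof of Lemma 3.5

We use Gordon's escape theorem in the following form [5]. If the unit vectors in the descent cone of a convex regularizer at $x$ have Gaussian width at most $\omega$, then $C(\omega^2+1)$ measurements recover $x$ exactly with probability at least $9/10$.

**Part (a).** Every descent direction $y$ satisfies $\|y\|_1+\|Uy\|_1\le4\sqrt k\,\|y\|$. Let $b$ be the soft thresholding of $g$ at level $\tau=2\sqrt{\log\log n}$. Then
$$\langle g,y\rangle\le\tau\|y\|_1+\|Ub\|_\infty\|Uy\|_1 .$$
The entries of $b$ are independent and symmetric, with $\mathbb P(|b_i|>t)\le e^{-\tau^2/2}\,\mathbb P(|g_i|>t)$. So $\mathbb Ee^{\alpha b_i}\le1+\alpha^2/\log^2n$ for $|\alpha|\le1$.

Taking $\alpha=\pm n^{-1/2}\log n$ gives $\mathbb E\exp(\pm(Ub)_j\log n)\le e$ for each $j$. Therefore $\mathbb E\|Ub\|_\infty\le C$, and the width is $O(\sqrt{k\log\log n})$.

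**Part (b).** Fix a subspace of $\mathbb V$ of dimension $r+s$, and let $W$ range over its $s$-dimensional subspaces. There are at most $4k^s$ of them, and every $H$ contains one. For a character $\chi$ of $W$, put
$$V_{W,\chi}=\{y:\ y(v+w)=\chi(w)y(v)\text{ for all }v\in\mathbb V,\ w\in W\}.$$
This space has an orthonormal basis of normalized signed indicators of cosets of $W$. Call these vectors *atoms*. There are at most $4k^sn$ atoms in total.

Put $K=k2^{-s}$. Let $\mathcal V$ consist of the vectors that lie in some $V_{W,\chi}$ and have exactly $K$ nonzero coefficients in its basis, each equal to $\pm K^{-1/2}$. Every comb belongs to $\mathcal V$.

Within one space, the convex hull of these coefficient vectors is $\sqrt K B_1\cap K^{-1/2}B_\infty$, where $B_1,B_\infty$ are the $\ell_1$ and $\ell_\infty$ unit balls. The gauge of $\operatorname{conv}\mathcal V$ is the infimal convolution of the corresponding gauges. Minimizing it is thus a linear program of size $O(k^sn)$. Its descent cone at a comb $x$ is generated by $\mathcal V-x$.

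Let $\Theta$ be the largest value of $|\langle g,\cdot\rangle|$ on the atoms and on $x$. Then $\mathbb E\Theta\le C\log k$. We claim that
$$\langle g,y-x\rangle\le4\sqrt K\,\Theta\,\|y-x\|^2\qquad(y\in\mathcal V).\tag{16}$$
Let $V_{W,\chi}$ be a space in which $y$ has the stated form.

If $x\in V_{W,\chi}$, the coefficients of $y-x$ lie in $K^{-1/2}\mathbb Z$. Their $\ell_1$ norm is then at most $\sqrt K\|y-x\|^2$, which gives (16).

Otherwise, some signed translation fixes $y$ and maps $x$ either to $-x$ or to a vector orthogonal to $x$. Hence $\|y-x\|^2\ge1/2$. Since $\langle g,y-x\rangle\le2\sqrt K\,\Theta$, (16) holds again.

Finally, $\|y-x\|^2=-2\langle x,y-x\rangle$ is linear in $y-x$. So (16) implies $\langle g,y'\rangle\le8\sqrt K\,\Theta\|y'\|$ for every $y'$ in the descent cone. The width is $O(\sqrt K\log k)$, as required. ∎
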